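\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Wr}{Wr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Singularities and learning coefficients of polynomial neural networks with high activation degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
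We locate the singularities of deep polynomial neural networks with high activation degree and compute their effect on Bayesian learning. We prove that a network computes a singular point of its neurovariety exactly when one of its neurons is inactive or redundant. This settles a conjecture of Graziani. We then determine the learning coefficient and its multiplicity when such a network is fitted to a general narrower network. The formula has three regimes. It holds once the activation degree exceeds a quartic in the largest hidden width, whatever the depth and the input and output dimensions. Both results come from extending the linear independence of high powers of polynomials to neurons that collide or vanish.
\end{abstract}

\section*{Introduction}

Neural networks are singular statistical models. Their function spaces need not be smooth, and their Fisher information drops rank. As a result, the number of parameters does not control their Bayesian asymptotics. That role belongs to the \emph{learning coefficient}, which measures the volume of the parameters that nearly compute the target \cite{Wat}. Two basic questions about an architecture are where its singularities lie and what the learning coefficient is at those points.

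For polynomial neural networks, the first question concerns an algebraic variety, the neurovariety \cite{KTB}. Shahverdi, Marchetti and Kohn \cite{SMK} showed, under assumptions on the activation, that subnetworks give singular points, and asked whether there are others. Graziani \cite{Gra1} found others in low activation degree. He called them \emph{exceptional} and conjectured that they disappear in high degree. The case of one hidden layer and one output is treated in \cite{Shallow}. For deep networks of high degree, Kohn et al.\ \cite{KMS} proved that the parameter map is critical only at subnetworks. This leaves one obstruction: weights that diverge, even modulo symmetry, might produce a second branch of the neurovariety through a given function.

Learning coefficients are known for linear networks \cite{AW,Aoy24,LR} and for some networks with one hidden layer \cite{Aoy19}. Upper bounds for shallow networks and deep ReLU networks appear in \cite{Kur,NW}, and \cite{Aoy25} relates ReLU networks to linear ones. For polynomial networks, there is an algorithm for models with two parameters \cite{STT}. Graziani \cite{Gra2} showed that the coefficient is half the dimension of the neurovariety if no critical parameter computes the target. This hypothesis excludes overparameterized networks, for which we know of no earlier formula in the deep polynomial setting.

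Our starting point is the work of Finkel, Rodriguez, Wu and Yahl \cite{FRWY} on the dimension of neurovarieties. Following Newman and Slater \cite{NS}, they use a Wronskian to show that high powers of non-proportional polynomials are linearly independent. The required exponent does not depend on the degrees of the polynomials, so the argument can be repeated in every layer. We apply this idea to limits of networks, in which neurons may collide or vanish.

Section~\ref{s:setup} fixes notation and states the results. Section~\ref{s:sing} proves Graziani's conjecture and a converse. Section~\ref{s:learn} computes the learning coefficient. Section~\ref{s:outlook} lists questions that remain.

\section{Polynomial neural networks and their singularities}\label{s:setup}

\subsection{Background}

Fix an architecture $\mathbf d=(d_0,\dots,d_L)$ with $L\ge2$, and activation degrees $r_1,\dots,r_{L-1}$. We assume $d_0\ge2$, since otherwise the function space is linear. Put
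\[
m=\max\{d_1,\dots,d_{L-1}\},\qquad N=\sum_{\ell=1}^L d_\ell d_{\ell-1}.
\]
Let $H_n$ be the space of forms of degree $n$ in $d_0$ variables. A parameter $w=(W_1,\dots,W_L)$ defines the \emph{neurons}
\[
p_{1,i}=\sum_j W_1[i,j]\,x_j,\qquad p_{\ell+1,i}=\sum_j W_{\ell+1}[i,j]\,p_{\ell,j}^{r_\ell}.
\]
The neurons of layer $\ell$ have degree $n_\ell=r_1\cdots r_{\ell-1}$, and their $r_\ell$-th powers are their \emph{activations}. The parameter map is $\Psi(w)=(p_{L,1},\dots,p_{L,d_L})$. The \emph{neurovariety} $\V_{\mathbf d}$ is the Zariski closure of $\Psi(\C^N)$.

To \emph{rescale} a hidden neuron is to multiply its incoming weights by $c\neq0$ and its outgoing weights by $c^{-r_\ell}$. This changes no other neuron.

\begin{definition}
A parameter is \emph{reduced} if the neurons of each hidden layer are nonzero and pairwise non-proportional, and each has a nonzero outgoing weight.
\end{definition}

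If a parameter is not reduced, then a neuron can be deleted, or merged with another, without changing the function.

A tangent vector $\xi=(\dot W_1,\dots,\dot W_L)$ \emph{injects} the form $y_{\ell,i}=\sum_j\dot W_\ell[i,j]\,p_{\ell-1,j}^{r_{\ell-1}}$ into neuron $(\ell,i)$. For $\ell=1$ the inputs take the place of the activations. The derivatives of the neurons along $\xi$ are
\begin{equation}\label{eq:rec}
\dot p_{1,i}=y_{1,i},\qquad
\dot p_{\ell+1,i}=y_{\ell+1,i}+r_\ell\sum_j W_{\ell+1}[i,j]\,p_{\ell,j}^{r_\ell-1}\dot p_{\ell,j}.
\end{equation}
This recursion makes sense for arbitrary $y_{\ell,i}\in H_{n_\ell}$, and its solution is continuous in $(w,y)$.

We give each $H_n$ an inner product invariant under orthogonal changes of the variables. We write $A\asymp B$ if $A/B$ stays between positive constants.

\begin{definition}
Let $\Theta\subset\R^N$ be compact and let $f\in\Psi(\Theta)$. The target $f$ has \emph{learning coefficient} $\lambda$ and \emph{multiplicity} $\mu$ if
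\[
\vol\{w\in\Theta:\|\Psi(w)-f\|\le\eps\}\asymp\eps^{2\lambda}(\log 1/\eps)^{\mu-1}\qquad(\eps\to0).
\]
\end{definition}

Consider regression with Gaussian noise and a compactly supported input density. The Kullback--Leibler divergence is then comparable to $\|\Psi(w)-f\|^2$. For a smooth positive prior on a semianalytic $\Theta$, the negative log marginal likelihood of $n$ samples is $nS_n+\lambda\log n-(\mu-1)\log\log n+O_p(1)$, where $S_n$ is the empirical entropy \cite{Wat}.

\subsection{Main results and example}

\begin{problem}
For high activation degree, which networks compute singular points of $\V_{\mathbf d}$? What is the learning coefficient at such a point?
\end{problem}

\begin{theorem}\label{thm:sing}
Suppose $r_\ell\ge3(m+1)^{L+1}$ for all $\ell$, and let $w\in\C^N$.
\begin{enumerate}
\item[(a)] If $w$ is reduced, then $\Psi(w)$ is a smooth point of $\V_{\mathbf d}$.
\item[(b)] Suppose also that $d_0,\dots,d_{L-1}\ge2$ and that $r_\ell\ge N$ for all $\ell$. If $w$ is not reduced, then $\Psi(w)$ is a singular point of $\V_{\mathbf d}$.
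\end{enumerate}
\end{theorem}

The singular targets are therefore those computed by narrower networks. A \emph{teacher} is a real reduced parameter $(W_1^\circ,\dots,W_L^\circ)$ for an architecture $(k_0,\dots,k_L)$ with $k_0=d_0$, $k_L=d_L$ and $k_\ell\le d_\ell$. Denote its neurons by $q_{\ell,j}$ and its function by $f$. Put
\[
e_\ell=d_\ell-k_\ell,\qquad D=\sum_{\ell=1}^Lk_\ell k_{\ell-1}-\sum_{\ell=1}^{L-1}k_\ell .
\]

\begin{theorem}\label{thm:lambda}
Let $L\ge3$ and let all activation degrees equal $r\ge6m^4$. Suppose that the hidden neurons of the teacher are irreducible forms, and that the teacher, padded with zero weights, lies in the interior of $\Theta$. Then
\[
2\lambda=D+e_1\gamma+\frac1r\sum_{\ell=2}^{L-1}e_\ell k_{\ell-1},
\]
where
\[
\gamma=\Big(1-\frac1r\Big)\min\Big\{\frac{d_0}r,k_2\Big\}+\frac1r\min\Big\{\frac{d_0}r,d_2\Big\}.
\]
The multiplicity is $\mu=e_1+1$ if $d_0\in\{rk_2,rd_2\}$, and $\mu=1$ otherwise.
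\end{theorem}

\begin{remark}
If $k_0,\dots,k_{L-2}\ge3$, then almost every teacher has irreducible hidden neurons. To see this, restrict to a projective plane. Whenever a linear system on the plane has no base point, a general member is smooth by Bertini's theorem, and hence irreducible. Three general members have no common zero, so their $r$-th powers again span a system without base points. Induct on the layers.
\end{remark}

\begin{example}
Fit $\mathbf d=(d_0,5,5,1)$ to a general teacher of architecture $(d_0,3,3,1)$, with $d_0\ge3$ and $r\ge3750$. The neurovariety has dimension $5d_0+20$, whereas
\[
2\lambda=3d_0+6+\frac6r+2\gamma,\qquad
\gamma=\begin{cases}
d_0/r,& d_0\le3r,\\
3+(d_0-3r)/r^2,&3r\le d_0\le5r,\\
3+2/r,&d_0\ge5r.
\end{cases}
\]
The regimes reflect how the two spare neurons of the first layer are silenced. In the first regime their incoming weights are small. In the last their outgoing weights are small. In between, both are. The multiplicity is $3$ at the two transitions.
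\end{example}

\section{Singular points for high activation degree}\label{s:sing}

In this section the scalars are complex. We prove an independence statement for powers with polynomial coefficients, pass to limits, and apply the result one layer at a time.

\subsection{A Wronskian estimate}

We use the following form of the Newman--Slater theorem.

\begin{lemma}[\cite{NS,FRWY}]\label{lem:NS}
If $r\ge6k^2$, the $r$-th powers of $k$ nonzero, pairwise non-proportional polynomials are linearly independent.
\end{lemma}

For nonzero $g,g'\in H_n$, put $h(g,g')=n-\deg\gcd(g,g')$. The next lemma is a version of the $abc$ theorem for several summands \cite{BM}. We include its short proof.

\begin{lemma}\label{lem:W}
Let $g_1,\dots,g_k\in H_n$ and $s_1,\dots,s_k\in H_a$ be nonzero. If $g_1^bs_1$ is a linear combination of $g_2^bs_2,\dots,g_k^bs_k$, then for some $j\ge2$,
\[
b\,h(g_1,g_j)\le k^2n+(k+1)a .
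\]
\end{lemma}

\begin{proof}
Restrict to a general affine line. This preserves the degrees of the forms and of their greatest common divisors. Put $u_i=g_i^bs_i$ and $\Delta=bn+a$. After discarding terms and absorbing constants, we may assume that $u_1+\dots+u_k=0$ and that any $k-1$ of the terms are independent.

The Wronskians of these $k$ subfamilies agree up to sign with a polynomial $Q\neq0$ of degree at most $(k-1)\Delta$. At a point $t$, compute $Q$ from the subfamily that omits a term of least order. This gives
\[
\ord_tQ\ge\sum_i\ord_tu_i-\min_i\ord_tu_i-\sum_i\min\{\ord_tu_i,k-2\}.
\]
Summing over $t$ yields $\Delta-\deg\gcd(u_1,\dots,u_k)\le k((k-2)n+a)$. Since $\deg\gcd(u_1,u_2)\le b\deg\gcd(g_1,g_2)+2a$, the left side is at least $b\,h(g_1,g_2)-a$.
\end{proof}

\subsection{Limits of powers}

Lemma~\ref{lem:NS} alone does not control limits. For $n\ge r$,
\[
(x^{n-1}y)^r=\lim_{t\to0}\frac{(x^n+tx^{n-r}y^r)^r-(x^n)^r}{rt},
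\]
although both forms on the right tend to $x^n$. The cause is the large common factor of $x^n$ and $x^{n-1}y$. Kohn et al.\ \cite[Section 5]{KMS} bound the common factors of neurons. We repeat their argument with Lemma~\ref{lem:W}, allowing the degrees to vary between layers.

\begin{lemma}\label{lem:sep}
Suppose all $r_\ell\ge R:=3(m+1)^{L+1}$, and consider a hidden layer $\ell$ of a reduced parameter. If $b\ge r_\ell-m$ and $a\le m(m+1)n_\ell$, then the sum $\sum_ip_{\ell,i}^bH_a$ is direct. The same holds after restriction to a general line.
\end{lemma}

\begin{proof}
Put $\kappa_\ell=(m+1)^{1-\ell}-m/R$. We claim that $h(p_{\ell,i},p_{\ell,j})\ge\kappa_\ell n_\ell$ for $i\ne j$. This is clear for $\ell=1$.

Write two neurons of a hidden layer $\ell+1$ as $GA=\sum_i c_ip_{\ell,i}^{r_\ell}$ and $GB=\sum_i c_i'p_{\ell,i}^{r_\ell}$, with $A,B$ coprime of degree $h$. Then
\[
\sum_i(c_iB-c_i'A)\,p_{\ell,i}^{r_\ell}=0 .
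\]
Not all coefficients vanish, because $A$ and $B$ are independent. Lemma~\ref{lem:W} and induction give $r_\ell\kappa_\ell n_\ell\le m^2n_\ell+(m+1)h$. Hence $h/n_{\ell+1}\ge(\kappa_\ell-m^2/R)/(m+1)=\kappa_{\ell+1}$, proving the claim.

For $\ell\le L-1$ we now have $b\kappa_\ell\ge3(m+1)^3-2m>m^2+m(m+1)^2$. Lemma~\ref{lem:W} excludes every nontrivial relation. The same argument applies on a general line, where $h$ is unchanged.
\end{proof}

To pass to limits, we encode a span of powers by the differential equation that it solves. Shpilka and Tal \cite{ST} use this encoding to reconstruct sums of powers. Here its advantage is that the normalized equations lie in a compact set.

\begin{proposition}\label{prop:limit}
Let $q_1,\dots,q_k\in H_n$ be the neurons of a layer as in Lemma~\ref{lem:sep}, with activation degree $r$. For $\nu=1,2,\dots$, let $p_1^{(\nu)},\dots,p_k^{(\nu)}\in H_n$ be pairwise non-proportional forms of norm one, converging to $\bar p_1,\dots,\bar p_k$. Let $V_\nu$ be the span of their $r$-th powers. Suppose that for each $j$, some form $\sum_ic_iq_i^r$ with $c_j\ne0$ is a limit of elements of $V_\nu$. Then, after a permutation, $\bar p_i$ is proportional to $q_i$ for all $i$.
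\end{proposition}

\begin{proof}
We omit the superscript $\nu$ and pass to subsequences freely. Suppose that two limits $\bar p_i,\bar p_{i'}$ are proportional. Write $p_{i'}=cp_i+\delta$ with $\delta\perp p_i$, and let $\bar\delta$ be the limit of $\delta/\|\delta\|$. The forms $(p_{i'}^r-c^rp_i^r)/\|\delta\|$ lie in $V_\nu$ and converge to a nonzero multiple of $\bar p_i^{\,r-1}\bar\delta$. Here $\bar\delta$ is not proportional to $\bar p_i$.

Restrict to a line, with coordinate $t$, that is general for the countably many forms introduced so far. Consider the operator
\[
\mathcal L_\nu y=\Wr(p_1^r,\dots,p_k^r,y)/(p_1\cdots p_k)^{r-k},
\]
where $\Wr$ is the Wronskian. It annihilates $V_\nu$, and its coefficients are polynomials of degree at most $k^2n$. It is nonzero by Lemma~\ref{lem:NS}. After normalization, $\mathcal L_\nu$ converges to a nonzero operator $\mathcal L$ of order at most $k$, which annihilates every limit of elements of $V_\nu$.

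We have $\mathcal L(q_j^r)=q_j^{r-k}s_j$ with $\deg s_j\le k(k+1)n$. The hypothesis and Lemma~\ref{lem:sep} force $s_j=0$ for every $j$. The kernel of $\mathcal L$ has dimension at most $k$, so it is the span of the $q_j^r$.

This span contains each $\bar p_i^{\,r}$. By Lemma~\ref{lem:NS}, $\bar p_i$ is proportional to some $q_j$ on the line, and hence everywhere. If two limits were proportional to the same $q_j$, the span would also contain $q_j^{r-1}\bar\delta$. This contradicts Lemma~\ref{lem:sep} with $b=r-1$ and $a=n$.
\end{proof}

\subsection{Deep networks have no exceptional singularities}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
(a) Choose one nonzero incoming weight of each hidden neuron of $w$. Let $\Sigma$ be the affine space of parameters that agree with $w$ in these entries.

We first check that $d\Psi_w$ is injective on $\Sigma$, as in \cite{KMS}. Suppose a tangent vector has $\dot\Psi=0$. If every $\dot p_{\ell+1,i}$ lies in the span of the activations of layer $\ell$, then \eqref{eq:rec} and Lemma~\ref{lem:sep} give $\dot p_{\ell,j}\in\C p_{\ell,j}$ for all $j$. Descending from the output, this holds in every hidden layer. Now ascend from the input. If the earlier layers have zero derivative, each row of $\dot W_\ell$ is a multiple of the same row of $W_\ell$, and so vanishes by the choice of $\Sigma$. Finally $\dot W_L=0$.

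Thus $\Psi$ maps a neighborhood $\Sigma_0$ of $w$ in $\Sigma$ onto a complex manifold $Y$, closed in a neighborhood of $\Psi(w)$. It suffices to show that $\V_{\mathbf d}=Y$ near $\Psi(w)$. Suppose not. The images of reduced parameters are dense in $\V_{\mathbf d}$ for the Euclidean topology. Hence there are reduced $w_\nu$ with $\Psi(w_\nu)\notin Y$ and $\Psi(w_\nu)\to\Psi(w)$. Rescale their hidden neurons to norm one, and pass to a subsequence along which these converge.

Assume that the neurons of $w_\nu$ in layer $\ell+1$ converge to those of $w$. This is true for the output layer. Every neuron of $w$ in layer $\ell$ has a nonzero outgoing weight, so Proposition~\ref{prop:limit} applies. After permuting and rescaling, the neurons in layer $\ell$ also converge to those of $w$. By induction all neurons converge. The activations of $w$ are independent in each layer, so $w_\nu\to w$. Further rescalings, with factors tending to one, move $w_\nu$ into $\Sigma_0$. This contradicts $\Psi(w_\nu)\notin Y$.

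(b) We count tangent directions, following the approach of \cite{SMK}. The point $\Psi(w)$ lies in $\V_{\mathbf d'}$, where $\mathbf d'$ has one neuron fewer in some hidden layer $\ell$. The singular locus is closed, so it suffices to treat the image of a general parameter for $\mathbf d'$.

The activations of layer $\ell-1$, or the inputs if $\ell=1$, include two non-proportional forms $A,B$. The derivative $b$ of the output with respect to the first neuron of layer $\ell+1$ is a nonzero vector of forms. Attach a new neuron $cA+c'B$ to that neuron with a weight tending to zero. This gives the tangent vector $b\,(cA+c'B)^{r_\ell}$ to $\V_{\mathbf d}$. These vectors span a space of dimension $r_\ell+1>N\ge\dim\V_{\mathbf d}$.
\end{proof}

\begin{corollary}[Conjecture 6.7, \cite{Gra1}]
A fully connected polynomial network with all activation degrees at least $3(m+1)^{L+1}$ has no exceptional singularities.
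\end{corollary}

\begin{proof}
An exceptional singularity is, in particular, a singular point $\Psi(w)$ with $w$ \emph{full} in the sense of \cite[Definition 1.5]{Gra1}. For such $w$, the rows of $W_\ell$ are nonzero and pairwise non-proportional, and the columns of $W_{\ell+1}$ are nonzero, for every $\ell<L$. By Lemma~\ref{lem:NS} and induction on $\ell$, the parameter is reduced. Apply Theorem~\ref{thm:sing}(a).
\end{proof}

\section{Overparameterized setting}\label{s:learn}

We now work over $\R$ under the hypotheses of Theorem~\ref{thm:lambda}. Put $U_0=H_1$, and let $U_\ell$ be the span of the $q_{\ell,j}^r$. Irreducibility forces $\dim U_{\ell-1}=k_{\ell-1}\ge2$ for each hidden layer $\ell$. In particular $m\ge2$ and $e_1\le m-2$. By the \emph{angle} between two nonzero forms we mean its sine, $\|p\wedge p'\|/(\|p\|\|p'\|)$.

The lower bound on the volume will be a direct construction. The upper bound must cover every way of nearly computing $f$, including those in which neurons cancel or duplicate each other. We obtain it by exhibiting a large minor of a Jacobian.

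\subsection{Three lemmas}

\begin{lemma}\label{lem:irr}
Let $q\in H_n$ be irreducible, and let $P_2,\dots,P_k\in H_n$, with $k\le m$, be nonzero and not proportional to $q$. Then
\[
q^{r-2m}H_{2mn}\cap\sum_iP_i^{r-2m}H_{2mn}=0 .
\]
\end{lemma}

\begin{proof}
We have $h(q,P_i)=n$ and $r-2m>m^2+2m(m+1)$. Apply Lemma~\ref{lem:W}.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $p_1,\dots,p_k$, with $k\le m$, be unit linear forms with pairwise angles at least $\alpha/2$, where $0<\alpha\le1$. Let $y=\sum_ip_i^{r-1}s_i$ with $s_i\in H_1$.
\begin{enumerate}
\item[(a)] If $s_1=cp_1$, then $|c|=O(\alpha^{-2m}\|y\|)$.
\item[(b)] If, along a sequence, all $p_i$ tend to $\pm P$ and $y$ converges, then its limit lies in $P^{r-2m}H_{2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any two derivatives along $\ker p_i$ annihilate the $i$-th term. For (a), choose unit vectors $v_i\in\ker p_i$ with $|p_1(v_i)|\ge\alpha/2$, and apply $\prod_{i\ge2}\partial_{v_i}^2$ to $y$. For (b), the limit is annihilated by any $2m$ derivatives along $\ker P$, so it is divisible by $P^{r-2m}$.
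\end{proof}

For a polynomial map $G$ on $\R^N$, let $J_G(w)$ be the largest absolute value of a minor of $dG_w$, of any size.

\begin{lemma}\label{lem:area}
Let $A$ be measurable, with $\|w\|\le C_0$ and $\|G(w)\|\le C_0$ on $A$. Then $\vol(A)\inf_AJ_G\le C$. The constant depends only on $C_0$, $N$, and the degree and number of components of $G$.
\end{lemma}

\begin{proof}
Given a minor, take the components of $G$ in its rows and the coordinates of $w$ outside its columns. They form a map $\R^N\to\R^N$ whose Jacobian is that minor, up to sign. The map sends $A$ into a fixed box. By B\'ezout's theorem, each point has boundedly many regular preimages. The area formula therefore bounds the integral over $A$ of the absolute value of the minor. Sum over the minors.
\end{proof}

\subsection{Parameters that compute the teacher}\label{ss:fiber}

Fix $w^*$ with $\Psi(w^*)=f$. Descending from the output, Lemma~\ref{lem:NS} with $k\le2m$ shows that each hidden $q_{\ell,j}$ is proportional to a neuron of $w^*$ in layer $\ell$. A fixed rescaling is a linear automorphism of $\R^N$ that preserves $\Psi$. We may therefore assume that proportional nonzero neurons in a hidden layer of $w^*$ are equal, and that they equal $q_{\ell,j}$ if they are proportional to it.

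A \emph{class} is the set of neurons in a hidden layer that compute a given nonzero form at $w^*$. It is a \emph{teacher class} if this form is some $q_{\ell,j}$. Each output is regarded as a teacher class on its own. By Lemma~\ref{lem:NS}, the total weight from a class into a neuron depends only on the form which that neuron computes. It is zero for a vanishing neuron. For a neuron computing $q_{\ell+1,i}$, it is $W^\circ_{\ell+1}[i,j]$ from the class of $q_{\ell,j}$, and zero from every non-teacher class.

Call an injection \emph{uniform} if it is constant on each teacher class and zero elsewhere. By \eqref{eq:rec} and induction, uniform injections at $w^*$ have the following property.
\begin{itemize}
\item[(U)] The derivative $\dot p$ is constant on each class and zero on vanishing hidden neurons. On the teacher classes it obeys the recursion \eqref{eq:rec} of the teacher.
\end{itemize}

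Let $p$ be a neuron in a hidden layer $\ell$, and let $\pi=(j_{\ell+1},\dots,j_L)$ select a teacher class in each later layer. Let $\beta_\pi(p)$ be the sum, over all paths from $p$ through these classes, of the product of the weights of $w^*$. Summing over $p$ in the class of $q_{\ell,j}$ gives the product of the teacher's weights along $(j,\pi)$. This is nonzero for some $\pi$, since the teacher is reduced. So each hidden teacher class has a member whose vector $\beta(p)=(\beta_\pi(p))_\pi$ is nonzero. Choose one, and call it the \emph{representative}. The other $e_\ell$ neurons of layer $\ell$ are \emph{surplus}. We keep these labels for parameters near $w^*$.

For $z\in\R^{k_2}$, put $\beta_\pi(z)=z_{j_2}\prod_{\ell\ge3}W^\circ_\ell[j_\ell,j_{\ell-1}]$. The map $z\mapsto\beta(z)$ is injective, again because the teacher is reduced. For each $q_{1,j}$, with representative $p'$, we can thus choose a hyperplane $Z_j\subset\R^{k_2}$ such that
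\begin{equation}\label{eq:Z}
W_2^\circ[\,\cdot\,,j]\notin Z_j,\qquad \beta(p')\notin\beta(Z_j).
\end{equation}

\subsection{Volume near the fiber}

Call the first layer \emph{special} if $d_0\ge2m^3$. A hidden layer is \emph{ordinary} if it is not special and $e_\ell>0$. For $0<\eps<1$, the \emph{scale} of a form is the least number $2^j\eps^{1/r}$, with integer $j\ge0$, that bounds its norm.

We discard the null set where a hidden neuron vanishes or two neurons of the first layer are proportional. The \emph{type} of any other parameter near $w^*$ consists of the following data, with ties broken by index.
\begin{itemize}
\item For each ordinary layer $\ell$, we record the index of a surplus neuron $p_\ell$ of largest norm, and its scale $\rho_\ell$. Put $\theta_\ell=(\eps/\rho_\ell^r)^{1/3}$. If a representative makes an angle at most $\theta_\ell$ with $p_\ell$, we record its index and call the layer \emph{closed}. Otherwise the layer is \emph{open}.
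\item For a special layer, we record the scale $\sigma_i$ of each surplus neuron. Let $I$ be the set of those with $\sigma_i>\eps^{1/r}$. Among $I$ and the representatives, we record the indices of a pair with least angle, and the number $\alpha=2^{-j}$ for which this angle lies in $(\alpha/2,\alpha]$.
\end{itemize}
Attach to a type the number
\begin{equation}\label{eq:v}
v=\eps^D\prod_{\ell\text{ ordinary}}\rho_\ell^{e_\ell k_{\ell-1}}\theta_\ell
\cdot\Bigg[\alpha\prod_{i}\sigma_i^{d_0}\Big(\frac{\eps}{\sigma_i^r}\Big)^{k_2}\min\Big\{1,\frac{\rho_2}{\sigma_i^r}\Big\}^{e_2}\Bigg].
\end{equation}
The bracket is present only if the first layer is special. Its last factor is omitted if $e_2=0$.

\begin{proposition}\label{prop:type}
There are a neighborhood $\Omega$ of $w^*$ and a constant $C$ such that, for every $\eps$ and every type, the parameters $w\in\Omega$ of that type with $\|\Psi(w)-f\|\le\eps$ have volume at most $Cv$.
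\end{proposition}

\begin{proof}
Let $G$ consist of the following polynomial maps:
\begin{itemize}
\item $(\Psi-f)/\eps$;
\item $p/\rho_\ell$ for each surplus neuron $p$ of an ordinary layer;
\item $p_\ell\wedge p'/(\rho_\ell\theta_\ell)$ for each closed layer, with $p'$ the recorded representative;
\item in a special layer, $p_{1,i}/\sigma_i$ for each surplus neuron, and $p_{1,i}\wedge p_{1,j}/(\alpha\sigma_i\sigma_j)$ for the recorded pair, where we put $\sigma_j=1$ for a representative.
\end{itemize}
The map $G$ is uniformly bounded on the set in question. By Lemma~\ref{lem:area}, it suffices to bound $vJ_G$ below near $w^*$.

If this fails, there is a sequence $w\to w^*$, with values of $\eps$ and types, along which $vJ_G\to0$. Pass to a subsequence on which all discrete choices are constant and all bounded quantities below converge. In particular, the direction of each hidden neuron converges. A layer has at most $m$ such \emph{limit directions}, and they include the forms of its classes.

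We construct tangent vectors, called \emph{moves}, and linear functionals, called \emph{tests}. A test has \emph{size} $s$ if it is $s$ times a bounded combination of rows of $dG$. For example, the coefficients of $\dot\Psi$ are tests of size $\eps$. Suppose that equally many tests and moves pair to a matrix with invertible limit. The Cauchy--Binet formula then gives
\begin{equation}\label{eq:CB}
1/J_G=O\Big(\prod\text{sizes of the tests}\cdot\prod\text{norms of the moves}\Big).
\end{equation}

\smallskip
\noindent\emph{Step 1: basic moves.}
For each hidden $q_{\ell,j}$, take a basis of a complement of $\R q_{\ell,j}$ in $U_{\ell-1}$. For each output, take a basis of $U_{L-1}$. For each basis vector, fix a tangent vector that injects it uniformly into the corresponding class at $w^*$. This gives $D$ moves of bounded norm.

\smallskip
\noindent\emph{Step 2: auxiliary tests and moves.}
These record that surplus neurons are small or close to other neurons.

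(i) Let $\ell$ be an ordinary layer whose surplus neurons all vanish at $w^*$. Take an orthonormal basis for the span of the activations of the representatives in layer $\ell-1$, or for $H_1$ if $\ell=1$. If $\ell=2$ and the first layer is special, extend this basis by Gram--Schmidt through the surplus activations $p_{1,i}^r$ with $\sigma_i^r>\rho_2$, in order of decreasing $\sigma_i$. These indices lie in $I$. For each surplus $p$ in layer $\ell$ and each basis vector $y$, take the test $\langle\dot p,y\rangle$, of size $\rho_\ell$, and the move that injects $y$ into $p$. The move has bounded norm unless $y$ comes from $p_{1,i}^r$. In that case its norm is $O(\alpha^{-2m}\sigma_i^{-r})$, by Lemma~\ref{lem:linear}(a) and the ordering.

(ii) For each surplus neuron $p=p_{1,i}$ of a special layer that vanishes at $w^*$, do the same with an orthonormal basis of $H_1$. The $d_0$ tests have size $\sigma_i$, and the moves are bounded.

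(iii) Let $\ell$ be closed, with $\theta_\ell\to0$. The recorded representative $p'$ tends to a teacher neuron $q$, and $p_\ell\to cq$ with $c\in\{0,1\}$. Choose a unit vector $y\in U_{\ell-1}$ orthogonal to $q$. Pair the derivative of $p_\ell\wedge p'$ with $y\wedge q/\|q\|^2$. This is a test of size $\rho_\ell\theta_\ell$, with limit $\langle\dot p_\ell-c\dot p',y\rangle$. If $c=1$, add this test and a bounded move that injects $y$ into $p_\ell$ at $w^*$. If $c=0$, then (i) applies. Choose its basis with one vector tending to $y$, and substitute the new test for the corresponding test of $p_\ell$.

(iv) Suppose the first layer is special and $\alpha\to0$. Name the recorded pair $p,p'$ so that $p$ is surplus, of scale $\sigma$, and $\|p\|=O(\|p'\|)$. Put $c=\langle p,p'\rangle/\|p'\|^2$. Choose $d_0-m$ orthonormal linear forms $y$ orthogonal to all neurons of the first layer. Pairing the derivative of $p\wedge p'$ with $y\wedge p'/\|p'\|^2$ gives the tests $\langle\dot p-c\dot p',y\rangle$, of size $\alpha\sigma$. If $p$ is nonzero at $w^*$, add these tests and the moves that inject the forms $y$ into $p$. Otherwise include these forms in the basis of (ii), and substitute the new tests for the corresponding ones.

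Order the neurons by layer, with $p'$ before $p$ in (iv). The auxiliary tests and moves then pair, in the limit, to a block triangular matrix with identity diagonal blocks. By (U), the limiting auxiliary tests vanish on uniform injections. For (iv) there are two cases. If $p$ is nonzero at $w^*$, then $p$ and $p'$ share a class and $c\to1$. If $p$ vanishes at $w^*$, then either $c\to0$ or $p'$ vanishes there too.

\smallskip
\noindent\emph{Step 3: extra moves.}
These use the outgoing weights of surplus neurons. Some are uniform, and the others are of the following kind. Let $p'$ be a representative in layer $\ell$, and let
\[
y=\sum_ic_ip_i^r+r\,p'^{\,r-1}s,
\]
where the $p_i$ are surplus and $s$ is a combination of neurons of layer $\ell$. The \emph{splitting move} for $y$ injects $s$ into $p'$, and adds $c_i$ times the outgoing weights of $p'$ to those of $p_i$. On later layers it acts exactly as the injection of $W_{\ell+1}[i',p']\,y$ into every neuron $i'$ of layer $\ell+1$.

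Let $\ell$ be open, with $\theta_\ell\to0$. Then $\|p_\ell\|\asymp\rho_\ell$. Let $P$ be the limit direction of $p_\ell$. We take one move.
\begin{itemize}
\item If $P$ is not the direction of a teacher neuron, inject $p_\ell^r/\|p_\ell\|^r$ uniformly into one teacher class of layer $\ell+1$.
\item If $P$ is the direction of a teacher neuron $q$ with representative $p'$, write $p_\ell=c(p'+\delta)$ with $\delta\perp p'$. Then $\delta\to0$ and $\theta_\ell=O(\|\delta\|)$. Take the splitting move for
\[
y=\frac{(p'+\delta)^r-p'^{\,r}-rp'^{\,r-1}\delta}{\|\delta\|^2}\ \longrightarrow\ \binom r2q^{r-2}\bar\delta^{\,2}.
\]
Here $\bar\delta$ is a unit form orthogonal to $q$. Since $q$ is irreducible, the limit is not divisible by $q^{r-1}$.
\end{itemize}
In both cases the move has norm $O(\rho_\ell^{-r}\theta_\ell^{-2})$.

In a special layer, group the neurons of $I$ by their limit direction $P$. Within each group, apply Gram--Schmidt to the activations in order of decreasing scale, as follows.
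\begin{itemize}
\item If $P$ is not the direction of a teacher neuron, inject each resulting $y$ uniformly into each of the $k_2$ teacher classes of layer $2$, one class per move.
\item Suppose $P$ is the direction of $q_{1,j}$, with representative $p'$. First orthonormalize against $\R p'^{\,r}$. For each resulting $y$ and each $z$ in a basis of $Z_j$, take the uniform move that injects $z_iy$ into the class of $q_{2,i}$ for all $i$. Then start again, orthonormalize against $p'^{\,r-1}H_1$, and take the splitting move for each resulting $y$.
\end{itemize}
In the last construction $s$ lies in the span of the neurons of the first layer. Indeed, reflection in that span preserves the inner product and fixes all the neurons, so it fixes $s$.

We have obtained $k_2$ moves for each $i\in I$. By Lemma~\ref{lem:linear}, they have norm $O(\alpha^{-2m}\sigma_i^{-r})$, and the forms $y$ have limits in $P^{r-2m}H_{2m}$.

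The form $s$ in a splitting move may be unbounded, but no auxiliary test of the same layer detects it. Tests (i) and (ii) involve only surplus neurons, test (iii) does not occur in an open layer, and the forms used in (iv) are orthogonal to $s$. By \eqref{eq:rec}, all pairings of tests with moves therefore converge. Their limits are computed at $w^*$ from the limiting injections.

\smallskip
\noindent\emph{Step 4: independence in the limit.}
Consider a combination of the moves that is annihilated, in the limit, by $\dot\Psi$ and by all auxiliary tests. We show that it is trivial.

Suppose first that a splitting move occurs, and let $\ell$ be the last layer with one. By Lemma~\ref{lem:irr}, for each hidden $q_{t,j}$ there is a linear map $\Pi_{t,j}:H_{r^t}\to H_{r^{t-1}}$ that sends $rq_{t,j}^{r-1}u$ to $u$ and annihilates $P^{r-1}H_{r^{t-1}}$ for every other limit direction $P$ of layer $t$. Given $\pi=(j_{\ell+1},\dots,j_L)$, apply $\Pi_{L-1,j_{L-1}},\dots,\Pi_{\ell+1,j_{\ell+1}}$ in turn to $\dot p_{L,j_L}$. Reduce the result modulo
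\[
T=\sum_PP^{r-1}H_{r^{\ell-1}},
\]
where $P$ runs over the limit directions of layer $\ell$.

By \eqref{eq:rec}, an injection contributes to $\dot p_{L,j_L}$ a sum over paths, with a factor $rp^{r-1}$ for each hidden neuron $p$ on the path. The following injections therefore give zero modulo $T$:
\begin{itemize}
\item an injection into a vanishing hidden neuron, or into a layer $t\le\ell$;
\item an injection of an element of $U_t$ with $t\ge\ell$, as one sees by writing $q^r=q^{r-1}q$ and expanding the last factor repeatedly down to layer $\ell$;
\item an injection of $P^r$, with $P$ a non-teacher limit direction of a layer $t>\ell$, which is annihilated by $\Pi_{t,j_t}$.
\end{itemize}
Only the extra moves of layer $\ell$ remain. A splitting move gives $\beta_\pi(p')y$. A uniform move of a special layer, with pattern $z\in\R^{k_2}$, gives $\beta_\pi(z)y$.

If $\ell$ is ordinary, then $\beta(p')\ne0$ yields $y\in T$. By Lemma~\ref{lem:irr}, $q^{r-1}$ divides $y$, a contradiction. If $\ell$ is special, Lemma~\ref{lem:irr} separates the limit directions. At $q=q_{1,j}$ we get
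\[
\beta(p')\otimes y+\sum_z\beta(z)\otimes y_z\equiv0\pmod{q^{r-1}H_1}.
\]
Here $y$ collects the splitting moves, and $y_z$ collects the uniform moves for the basis vector $z$ of $Z_j$. By \eqref{eq:Z}, $y\in q^{r-1}H_1$. But $y$ is a combination of orthonormal vectors orthogonal to this space, so its coefficients vanish. This holds for every $j$, again a contradiction.

Hence no splitting move occurs. All remaining moves are auxiliary or uniform. By Step 2, no auxiliary move occurs either.

By (U), we are left with an injection into the teacher whose output derivative is zero. Suppose that $\dot q_{\ell+1,i}\in U_\ell$ for all $i$, as is the case for $\ell=L-1$. Let $y_i$ be the form that the extra moves inject into $q_{\ell+1,i}$. Then
\[
y_i+r\sum_jW^\circ_{\ell+1}[i,j]\,q_{\ell,j}^{r-1}\dot q_{\ell,j}\in U_\ell\qquad\text{for all }i.
\]
If $\ell$ is not special, $y_i$ is zero or a multiple of one non-teacher power $P^r$. Lemma~\ref{lem:irr} gives $y_i=0$ and $\dot q_{\ell,j}\in\R q_{\ell,j}$. If $\ell$ is special, the same lemma removes the moves in non-teacher directions. At $q=q_{1,j}$ it gives
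\[
\sum_zz\otimes y_z+rW_2^\circ[\,\cdot\,,j]\otimes q^{r-1}\dot q\equiv0\pmod{\R q^r}.
\]
By \eqref{eq:Z}, $\dot q\in\R q$ and $y_z\in\R q^r$. Since $y_z\perp q^r$, we get $y_z=0$.

Descending induction shows that no extra move occurs and that $\dot q_{\ell,j}\in\R q_{\ell,j}$ in every hidden layer. In the first layer where a basic move occurs, $\dot q_{\ell,j}$ equals the injected form. In a hidden layer this form lies in a complement of $\R q_{\ell,j}$, and at an output the derivative is zero. So no basic move occurs.

\smallskip
\noindent\emph{Step 5: counting.}
The limiting matrix has independent columns, and its auxiliary rows are independent. We can thus complete those rows to an invertible matrix, using one coefficient of $\dot\Psi$ for each basic or extra move. We now evaluate \eqref{eq:CB}.

The basic moves give $\eps^D$. An ordinary layer gives $\rho_\ell^{e_\ell k_{\ell-1}}$, either by (i) or because $\rho_\ell\asymp1$. It also gives $\theta_\ell$. Indeed, either $\theta_\ell\asymp1$, or (iii) applies, or the extra move contributes $\eps\rho_\ell^{-r}\theta_\ell^{-2}=\theta_\ell$.

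In a special layer, each surplus neuron gives $\sigma_i^{d_0}$, by (ii) or because $\sigma_i\asymp1$. Apart from powers of $\alpha$, its extra moves give $(\eps/\sigma_i^r)^{k_2}$, a factor that equals $1$ for $i\notin I$. The extension in (i) gives $\min\{1,\rho_2/\sigma_i^r\}^{e_2}$, a factor that is $\asymp1$ when (i) does not apply to layer $2$. Finally, either $\alpha\asymp1$, or (iv) makes the total exponent of $\alpha$ at least
\[
d_0-m-2m\,d_2e_1\ge2m^3-m-2m^2(m-2)\ge1 .
\]
Thus $1/J_G=O(v)$, contrary to the choice of the sequence.
\end{proof}

\subsection{The learning coefficient}

\begin{proof}[Proof of Theorem~\ref{thm:lambda}]
Put $E=\sum_{\ell=2}^{L-1}e_\ell k_{\ell-1}$ and
\[
S(\eps)=\sum_\sigma\sigma^{d_0}\Big(\frac\eps{\sigma^r}\Big)^{k_2}\min\Big\{1,\frac{\eps^{1/r}}{\sigma^r}\Big\}^{e_2},
\]
where the sum is over the scales $\sigma\le1$. Replacing $1$ by another positive upper limit changes $S(\eps)$ by a bounded factor. If $\sigma^r=\eps^x$, the summand is $\eps^{\varphi(x)}$, where
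\[
\varphi(x)=\frac{d_0}r\,x+k_2(1-x)+e_2\max\Big\{\frac1r-x,0\Big\},\qquad0\le x\le1 .
\]
This function has slope $d_0/r-d_2$ on $[0,1/r]$ and slope $d_0/r-k_2$ on $[1/r,1]$. Its minimum is $\gamma$. Summing geometric series gives $S(\eps)\asymp\eps^\gamma$ if neither slope is zero, and $S(\eps)\asymp\eps^\gamma\log(1/\eps)$ otherwise. It remains to prove that
\begin{equation}\label{eq:goal}
\vol\{w\in\Theta:\|\Psi(w)-f\|\le\eps\}\asymp\eps^{D+E/r}S(\eps)^{e_1}.
\end{equation}

For the upper bound, cover the compact set $\Psi^{-1}(f)\cap\Theta$ by finitely many neighborhoods from Proposition~\ref{prop:type}. For small $\eps$ they contain the set in \eqref{eq:goal}. In each neighborhood, sum \eqref{eq:v} over the types. There are boundedly many choices of indices, and the sum over $\alpha$ converges. If $\rho_\ell=2^j\eps^{1/r}$, then
\[
\rho_\ell^{e_\ell k_{\ell-1}}\theta_\ell=\eps^{e_\ell k_{\ell-1}/r}\,2^{j(e_\ell k_{\ell-1}-r/3)} .
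\]
Replacing $\rho_2=2^j\eps^{1/r}$ by $\eps^{1/r}$ in the bracket of \eqref{eq:v} costs at most a factor $2^{je_1e_2}$. Since $e_\ell d_{\ell-1}\le m^2<r/3$ for $\ell\ge2$, the sums over these layers converge and give $O(\eps^{E/r})$. A special first layer gives $O(S(\eps)^{e_1})$. For an ordinary first layer we have $e_1d_0<2m^4\le r/3$ and $\gamma=d_0/r$, so it gives $O(\eps^{e_1\gamma})$.

For the lower bound, work near the padded teacher, whose added neurons are the surplus ones. Fix a small $\eta>0$ and a scale $\sigma_i\le1$ for each surplus neuron of the first layer. Impose the following conditions.
\begin{itemize}
\item The weights that involve no surplus neuron lie within $\eta\eps$ of a fixed small piece of the teacher's rescaling orbit. This orbit has codimension $D$.
\item The $i$-th surplus neuron of the first layer has norm in $(\eta\sigma_i/2,\eta\sigma_i]$. Its weights into representatives have absolute value at most $\eta\eps/\sigma_i^r$. Those into surplus neurons have absolute value at most $\eta\min\{1,\eps^{1/r}/\sigma_i^r\}$.
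\item The $E$ weights from representatives into surplus neurons have absolute value at most $\eta\eps^{1/r}$. All remaining weights have absolute value at most $\eta$.
\end{itemize}
By induction on the layer, surplus neurons beyond the first layer have norm $O(\eta\eps^{1/r})$. The representatives and outputs then lie within $O(\eta\eps)$ of those of a rescaled teacher. For small $\eta$, these parameters lie in $\Theta$ and satisfy $\|\Psi(w)-f\|\le\eps$. Different choices of the $\sigma_i$ give disjoint sets, whose volumes sum to a quantity of order $\eps^{D+E/r}S(\eps)^{e_1}$. This proves \eqref{eq:goal}.
\end{proof}

\section{Outlook}\label{s:outlook}

\subsubsection*{Dependence on the depth}
The threshold in Theorem~\ref{thm:lambda} does not involve $L$, while that in Theorem~\ref{thm:sing}(a) is exponential in $L$. The depth enters only through the bound on common factors in Lemma~\ref{lem:sep}. We do not know whether a threshold depending only on $m$ excludes exceptional singularities.

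\subsubsection*{Special teachers}
Theorem~\ref{thm:lambda} does not cover teachers with reducible neurons. In particular it omits teachers with two inputs. Irreducibility is used to separate the teacher's neurons from arbitrary limit directions and to detect splitting to second order. It would be interesting to know whether the learning coefficient can drop when these properties fail.

\subsubsection*{Low activation degree}
For high degree, silencing a surplus neuron occupies more volume than duplicating a neuron of the teacher. For low degree the two mechanisms may compete. We expect the Vandermonde singularities of \cite{Aoy19} to enter the answer in that range.

\end{document}
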